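# Nonparametric Estimation of the Usual Intake Distribution from Two Unbiased Recalls and a Monotone Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of the distribution of the usual intake $T$ of an episodically consumed food rest on a detailed model for the 24-hour recalls. We show that this model can be discarded when the survey also records a biomarker or health outcome $Y=m(T)+\epsilon$, where $m$ is unknown and strictly monotone, and $\epsilon$ is independent of $T$ with an unknown distribution. We ask only that, given $(T,Y)$, two recalls be unbiased and have uncorrelated errors. If $T$ has finite variance and some, but not all, individuals never consume the food, then the distribution of $T$, the proportion of never-consumers and the curve $m-m(0)$ are identified. This remains true without never-consumers in smooth models whose intake density behaves like a power at zero. One recall is not enough, and without the outcome, or without a condition at zero, no finite number of recalls is. For bounded intakes with never-consumers, under smoothness and moment conditions, we construct an estimator that does not use the distribution of $\epsilon$. In weighted $L_1$ loss, it attains the minimax rates of the problem where that distribution is known, for both symmetric gamma and normal noise.

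**Some Key Words:** Biomarker; Blind deconvolution; Excess zeros; Identification; Minimax rate; Never-consumers; Nonclassical measurement error.

**Short title:** Usual Intake from Two Recalls and an Outcome

## 1 Introduction

Dietary surveys are used to learn how long-term average intake, called usual intake, is distributed in a population, and how it is related to health. The intake data are typically two 24-hour recalls per person. For foods such as alcohol or fish, many recalls equal zero. Some zeros come from people who never consume the food and others from people who did not consume it that day, and the two groups are not labelled.

The standard treatment is a two-part model, with a link function for the probability of consumption and an additive error for the transformed amount. Tooze et al. (2006) and Kipnis et al. (2009) took the latent variables to be normal, and Keogh and White (2011) studied a parametric model with never-consumers. Camirand Lemyre, Carroll and Delaigle (2022) removed the normality assumptions, and in later work (2025) also estimated the link nonparametrically. Their approach needs a single latent variable that drives both frequency and amount, and a known scale on which the error is independent of that variable. Usual intake is defined without reference to any of this structure, and one would like to estimate it without that structure too.

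Recalls alone do not permit this. However, surveys also measure variables that respond to long-term intake, such as blood pressure or a concentration biomarker. Such a variable is noisy and uncalibrated, but its response is often believed to be monotone. We prove that one monotone response with independent additive noise can replace the whole recall model, apart from unbiasedness and absence of correlation. Never-consumers, usually an obstacle to identification, are what drives our main argument.

This is a regression problem with nonclassical measurement error. With two measurements, Schennach (2004) allows one error to be merely mean independent, but requires the other to be independent of the true value. Schennach and Hu (2013) use a single measurement with classical error. Hu and Schennach (2008) allow nonclassical errors under completeness conditions, and Evdokimov and Zeleneev (2024) obtain approximate identification when the errors are small.

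The closest results are those of Chen, Hu and Lewbel (2009) and Hu, Schennach and Shiu (2022), who exploit monotonicity of the regression with a single nonclassical measurement. The former treat a discrete regressor under a rank condition. The latter treat a continuous regressor with independent regression error and assume, among other things, completeness of the measurement distribution.

We use a second measurement and a condition at zero intake. In exchange we need no independence, smallness or completeness of the recall errors. For example, the recalls may be binary, in which case they cannot be complete for a continuous intake. We also obtain optimal convergence rates for bounded, smooth models with never-consumers.

Section 2 sets out the model and Section 3 constructs the estimator. Section 4 contains the identification theorems, examples showing their limits, and matching upper and lower bounds. Computation is discussed in Section 5, and all proofs are in the Supplementary Material that follows it.

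## 2 Model and data

We observe independent copies $(Y_i,W_{i1},W_{i2})$, $i=1,\ldots,n$, of $(Y,W_1,W_2)$. Here $W_1,W_2\ge0$ are recalls of an unobserved usual intake $T\ge0$, and

$$Y=m(T)+\epsilon,\qquad \epsilon\text{ independent of }T,\tag{2.1}$$

$$E(W_1\mid T,Y)=E(W_2\mid T,Y)=T,\qquad E(W_1W_2\mid T,Y)=T^2.\tag{2.2}$$

The function $m$ and the distributions of $T$ and $\epsilon$ are unknown. We wish to estimate the distribution function $F_T$, the proportion $p=\mathbb P(T=0)$ of never-consumers, and $m$.

To interpret (2.2), let each individual have his or her own arbitrary distribution of daily reports, with mean $T$. If the recalls are independent draws from it, and $\epsilon$ is independent of that distribution and of the recalls, then (2.2) holds. The frequency of consumption, the portion size and the variability of portions may therefore vary across individuals in any dependent way. The two-part models cited above are special cases.

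When $m$ is strictly monotone and $T$ is not constant, the direction of $m$ is given by the sign of $\operatorname{cov}(W_1,\arctan Y)$. Indeed, this covariance equals $\operatorname{cov}[T,\vartheta\{m(T)\}]$, where $\vartheta(x)=E\arctan(x+\epsilon)$ is strictly increasing. Replacing $Y$ by $-Y$ if needed, we take $m$ increasing. Since $\epsilon$ need not be centred, we also take $m(0)=0$. Then

$$X=m(T)\ge0,\qquad T=\tau(X),$$

where $\tau:[0,\infty)\to[0,\infty]$ is nondecreasing and $\tau(0)=0$. One such function is $\tau(x)=\sup\{t:m(t)\le x\}$.

## 3 Methodology

### 3.1 Basic calculations

We write $\phi_\nu$ for the Fourier transform of a measure or function $\nu$, $\phi_\epsilon$ for the characteristic function of $\epsilon$, and $\delta$ for the unit mass at zero. A function is identified with the measure of which it is the density. Let $V_0=1$, $V_1=(W_1+W_2)/2$ and $V_2=W_1W_2$, and define

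$$\mu_k(dx)=E(T^k;X\in dx)=\tau^k(x)\,\mu_0(dx),\qquad k=0,1,2.$$

By (2.1) and (2.2),

$$\psi_k(u)\equiv E(V_ke^{iuY})=\phi_{\mu_k}(u)\,\phi_\epsilon(u).\tag{3.1}$$

As in multichannel blind deconvolution (Xu et al., 1995), cross-multiplication removes $\phi_\epsilon$. Specifically, $(\nu_0,\nu_1,\nu_2)=(\mu_0,\mu_1,\mu_2)$ solves

$$\psi_0\,\phi_{\nu_k}=\psi_k\,\phi_{\nu_0},\qquad k=1,2.\tag{3.2}$$

These equations have many other solutions, since we may convolve all three measures with a common distribution. The true solution has the additional property that $\operatorname{var}(T\mid X)=0$, but that constraint is not convex. We keep only the convex constraint that the conditional variance be nonnegative, and select the most concentrated solution. A related idea, choosing the distribution of least variance among those compatible with the data, was used by Delaigle and Hall (2016) for deconvolution with symmetric errors.

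### 3.2 Estimating the measures $\mu_k$

For estimation we suppose that $T$ and $X$ are bounded, and choose units in which both are at most 1. Fix an integer $s\ge2$ and a constant $L\ge2$. Let $\mathcal S$ be the set of functions $g$ on $[0,\infty)$ that vanish on $[1,\infty)$, have a Lipschitz derivative of order $s-1$, and satisfy $|g^{(j)}|\le L$ almost everywhere for $0\le j\le s$. They need not vanish at zero.

Let $\mathcal G$ be the compact convex set of $g=(g_0,g_1,g_2)\in\mathcal S^3$ such that

$$0\le g_2\le g_1\le g_0,\qquad g_1^2\le g_0g_2,\qquad q\equiv1-\int g_0\ge 1/L.$$

To each $g$ we attach the measures $\nu_0=q\delta+g_0$, $\nu_1=g_1$ and $\nu_2=g_2$. Let $V_{jk}$ be the value of $V_k$ for individual $j$, and put

$$\widehat\psi_k(u)=\frac1n\sum_{j=1}^nV_{jk}e^{iuY_j},\qquad d_n^2=\frac1n+\frac1{n^2}\sum_{j=1}^n\max_k(1+V_{jk})^2.$$

With $\mathcal N_n=\{2^l\log n:\ l=0,\ldots,\lfloor\log_2n\rfloor\}$, define the seminorm $|\cdot|_n$ by

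$$|\xi|_n^2=\max_{N\in\mathcal N_n}\frac1{2N}\int_{-N}^N|\xi(u)|^2du.$$

The candidates that fit (3.2) up to sampling error form the convex set

$$\widehat{\mathcal G}=\big\{g\in\mathcal G:\ |\widehat\psi_0\phi_{\nu_k}-\widehat\psi_k\phi_{\nu_0}|_n\le2d_n,\ k=1,2\big\}.$$

Let $\mathcal V(\nu_0)$ be the variance of the probability measure proportional to $e^{-\lambda x}\nu_0(dx)$, with $\lambda=10L^6$. We take

$$\widehat g\in\arg\min_{g\in\widehat{\mathcal G}}\mathcal V(\nu_0),\tag{3.3}$$

with $\widehat g=0$ if $\widehat{\mathcal G}$ is empty. Our results hold for every minimiser.

### 3.3 Estimating $F_T$, $p$ and $m$

For $k=1,2$, the density of $\mu_k$ is $\tau^k$ times the density of $\mu_0$ on $(0,\infty)$. This leads to

$$\widehat F_T(t)=1-\int_{\{\widehat g_2>t\widehat g_1\}}\frac{\widehat g_1^{\,2}(x)}{\widehat g_2(x)}\,dx\quad(t\ge0),\qquad \widehat p=1-\int\widehat g_0 .$$

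The constraints in $\mathcal G$ ensure that $\widehat F_T$ is a distribution function on $[0,1]$.

Finally, let $\widehat\sigma$ minimise $\int|\widehat g_2-\sigma\widehat g_1|$ over functions $\sigma:\mathbb R\to\mathbb R$ that satisfy $|\sigma(0)|\le1$ and have difference quotients in $[1/L,L]$. We estimate $m$, up to an additive constant, by the inverse function $\widehat m$ of $\widehat\sigma$.

## 4 Theory

### 4.1 Identification

Boundedness is not needed in this subsection.

**Assumption A**

(A1) Equations (2.1) and (2.2) hold, and $E(T^2)<\infty$.

(A2) $m$ is real valued and strictly monotone on an interval $I\subset[0,\infty)$ that contains the values of $T$.

(A3) $0\in I$ and, in the notation of Section 2, one of the following holds:

- (i) $0<p<1$;
- (ii) $X$ has density $x^{\beta-1}r(x)$ on $(0,\infty)$ for some $\beta>0$, the functions $r$ and $\tau$ are infinitely differentiable on $[0,\infty)$, $r(0)>0$ and $\tau'(0)>0$.

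Case (i) is the one of main interest for episodic foods. It allows any distribution of intake among consumers, any $p\in(0,1)$ however small, and a discontinuous $m$. Case (ii) includes every gamma distribution for $T$, combined with any smooth unbounded $m$ that has a positive derivative. We need not know which case holds. Nothing is assumed about the distribution of $\epsilon$: it may be asymmetric, have no moments, or have a characteristic function with zeros.

**Theorem 4.1.** *Among models that satisfy (A1) to (A3), the distribution of $(Y,W_1,W_2)$ determines $F_T$ and hence $p$, the function $m-m(0)$ up to an $F_T$-null set, and the distribution of $\epsilon+m(0)$. Among those models in which $\epsilon$ is independent of $(T,W_1,W_2)$, it also determines the joint distribution of $(T,W_1,W_2)$.*

By the last statement, the measurement model is itself identified, including the consumption probability $\mathbb P(W_1>0\mid T)$ and the distribution of amounts given $T$. In case (i), the theorem follows from an extremal property of the true model.

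**Theorem 4.2.** *Assume (A1), (A2) and (A3)(i), and let $\lambda\ge0$ be large enough that $E(e^{-\lambda X})<2p$. Let $(X^*,T^*)$ be any pair of nonnegative random variables with $q=\mathbb P(X^*=0)>0$ and $E(T^{*2})<\infty$. Suppose that the measures $\nu_k(dx)=E(T^{*k};X^*\in dx)$ satisfy (3.2) in a neighbourhood of zero. Then*

$$\frac{q}{E(e^{-\lambda X^*})}\le\frac{p}{E(e^{-\lambda X})},$$

*with equality only if $(X^*,T^*)$ has the same distribution as $(X,T)$.*

Here $T^*$ need not be a function of $X^*$. When $p>1/2$ we may take $\lambda=0$, and the true model is then the solution with the most mass at zero.

The next result shows that the second recall, the outcome and a condition such as (A3) are all needed. We call recalls *binary* if, given $(T,\epsilon)$, they are independent Bernoulli variables with mean $T\in[0,1]$. They describe a food eaten in a fixed portion, and any two of them satisfy (2.2).

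**Theorem 4.3.** *Let $J\ge2$. For each of the following statements, there are two models with $J$ binary recalls and different $F_T$ for which it holds.*

*(a) Both satisfy (A1), (A2) and (A3)(i), and they give the same distribution of $(Y,W_1)$.*

*(b) Both satisfy (A1), (A2) and (A3)(i), and they give the same distribution of $(W_1,\ldots,W_J)$.*

*(c) Both satisfy (A1) and (A2), with $I=(0,1)$, $m$ the logit function and smooth positive densities for $T$ and $\epsilon$, and they give the same distribution of $(Y,W_1,\ldots,W_J)$.*

In (c), $m$ is unbounded below. We do not settle the case where $m(0)$ is finite but neither (i) nor (ii) holds.

### 4.2 Rates of convergence

We derive rates only for populations with never-consumers.

**Assumption B**

(B1) Equations (2.1) and (2.2) hold and $p\ge1/L$. Moreover, $X=m(T)\in[0,1]$ and $T=\tau(X)$, where $\tau:[0,1]\to[0,1]$ has difference quotients in $[1/L,L]$ and $\tau(0)=0$.

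(B2) $\mu_0=p\delta+f$, and $f_k\equiv\tau^kf\in\mathcal S$ for $k=0,1,2$.

(B3) $E(W_j^8\mid T,Y)\le L$ for $j=1,2$. The variable $\epsilon$ has a density bounded by $L$, and $|\phi_\epsilon(u)|\ge1/L$ for $|u|\le1/L$.

(B4) For some $\alpha>1$, $|\phi_\epsilon(u)|\ge L^{-1}(1+|u|)^{-\alpha}$ for all $u$.

Assumption (B2) holds for some $L$ if $f$ and $\tau$ have $s$ bounded derivatives. It permits $f(0)>0$, so no gap is required between never-consumers and light consumers. The condition on $\phi_\epsilon$ in (B3) holds for any distribution if $L$ is large. Assumption (B4) describes ordinary smooth noise.

We use the losses

$$\ell_F(\widetilde F)=\int_0^1t\,|\widetilde F(t)-F_T(t)|\,dt,\qquad \ell_m(\widetilde m)=\inf_{\gamma\in\mathbb R}\int t\,|\widetilde m(t)-m(t)-\gamma|\,dF_T(t).$$

The weight $t$ discounts very light consumers, who are hard to distinguish from never-consumers. Up to a factor $1/t_0$, these losses dominate the unweighted ones on $[t_0,1]$.

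**Theorem 4.4.** *Under (B1) to (B3), there is a constant $C$, depending only on $s$ and $L$, such that for $n\ge C$, with probability at least $1-C/\log n$,*

$$\ell_F(\widehat F_T)+\ell_m(\widehat m)+|\widehat p-p|^3\le Cr_n,\qquad r_n=\Big(\frac{\log\log n}{\log n}\Big)^{s}.$$

*If (B4) also holds, the same estimators satisfy this bound with $r_n=n^{-s/(2s+2\alpha+1)}$ and $C$ depending also on $\alpha$.*

**Theorem 4.5.** *Suppose that the distribution of $\epsilon$ is known, and that either*

*(a) $\phi_\epsilon(u)=(1+u^2)^{-\alpha/2}$ with $\alpha>1$, and $r_n=n^{-s/(2s+2\alpha+1)}$; or*

*(b) $\epsilon\sim N(0,1)$, and $r_n=(\log\log n/\log n)^s$.*

*If $L$ is large enough, there is $c>0$ such that, for all large $n$,*

$$\inf_{\widetilde F}\sup\mathbb P\{\ell_F(\widetilde F)\ge cr_n\}\ge\tfrac18,\qquad\inf_{\widetilde m}\sup\mathbb P\{\ell_m(\widetilde m)\ge cr_n\}\ge\tfrac18.$$

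*The infima are over all estimators, and the suprema are over models with this noise distribution that satisfy (B1) to (B3).*

For these noise distributions, therefore, ignorance of $\phi_\epsilon$ costs nothing in rate. No relation between $s$ and $\alpha$ is required. By comparison, the estimator of Delaigle, Hall and Meister (2008) for classical replicates matches its known-error version when the target is sufficiently smooth relative to the error.

The polynomial rate has the form found by Fan and Truong (1993) for regression with classical errors of known distribution. The logarithmic rate reflects the compact support, and we obtain it by polynomial extrapolation as in Meister (2007). We do not claim that the rate for $\widehat p$ is optimal.

**Remark 4.6.** Our results exchange a model for the recalls for a model for the outcome. They do not cover J-shaped curves, outcome noise that depends on $T$, or systematically biased recalls. Observed confounders can be accommodated in Theorem 4.1 by applying it conditionally on them.

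## 5 Numerical aspects

The criterion in (3.3) can be written as

$$\mathcal V(\nu_0)=\min_{c\in[0,1]}\frac{\int(x-c)^2e^{-\lambda x}\,d\nu_0(x)}{\int e^{-\lambda x}\,d\nu_0(x)}.$$

For fixed $c$ this is a ratio of affine functions of $g$, whose sublevel sets are convex. Hence (3.3) reduces to a one-dimensional search over a family of convex problems. It needs no estimate of $\phi_\epsilon$, ridge parameter or bandwidth. It does use $s$, $L$, the direction of $m$ and the bounds on $T$ and $X$.

The value of $\lambda$ was chosen to simplify the proofs, and the resulting constants are very large. We have not studied finite sample performance.

## Supplementary Material

### S.1 Proofs of Theorems 4.1 and 4.2

For $\lambda\ge0$, the signed measures on $[0,\infty)$ with $\|\nu\|_\lambda\equiv\int e^{-\lambda x}d|\nu|(x)<\infty$ form a commutative Banach algebra under convolution. If $\|a\|_\lambda<1$, then $\delta+a$ has inverse $\sum_{j\ge0}(-a)^{*j}$. We write $\mathcal L_\nu(\lambda)=\int e^{-\lambda x}d\nu(x)$, and $\nu_+$ and $\nu_-$ for the positive and negative parts of $\nu$.

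A finite signed measure on $[0,\infty)$ whose Fourier transform vanishes on an interval is zero. Indeed, the transform is analytic in the upper half-plane and continuous up to the real line, so this follows from Schwarz reflection. Since $\phi_\epsilon\ne0$ near zero, (3.1) shows that if (3.2) holds near zero, then

$$\mu_0*\nu_k=\mu_k*\nu_0,\qquad k=0,1,2.\tag{S.1}$$

**Proof of Theorem 4.2.** Write $\mu_0=p(\delta+a)$ and $\nu_0=q(\delta+b)$, where $a$ and $b$ are positive measures on $(0,\infty)$. The choice of $\lambda$ gives $\|a\|_\lambda<1$. Let $\eta=(b-a)*(\delta+a)^{-1}$, which has no atom at zero. By (S.1),

$$\nu_0=q(\delta+\eta)*(\delta+a),\qquad\nu_k=q(\delta+\eta)*(\tau^ka),\quad k=1,2.\tag{S.2}$$

Let $B\subset(0,\infty)$ be a bounded Borel set on which $\tau$ is bounded away from zero and infinity. Expanding the square and using (S.2),

$$0\le q^{-1}E\big[\{1-T^*/\tau(X^*)\}^2;X^*\in B\big]=\eta(B)+\iint_{u+v\in B}\Big\{1-\frac{\tau(v)}{\tau(u+v)}\Big\}^2a(dv)\,\eta(du).$$

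Since $\tau$ is nondecreasing, the squared factor lies in $[0,1]$. Therefore

$$\eta(B)+(\eta_+*a)(B)\ge0.\tag{S.3}$$

Next let $B$ be a bounded Borel subset of $\{x>0:\tau(x)=0\text{ or }\tau(x)=\infty\}$. Then $a(B)=0$, because $X>0$ implies $0<T<\infty$. Thus $0\le\nu_0(B)/q=\eta(B)+(\eta*a)(B)$, and (S.3) holds again.

Countably many sets of these two kinds partition $(0,\infty)$. Hence $\eta_-\le\eta_+*a$, and so $\|\eta_-\|_\lambda\le\|a\|_\lambda\|\eta_+\|_\lambda$. By (S.2),

$$\frac{E(e^{-\lambda X^*})/q}{E(e^{-\lambda X})/p}=1+\|\eta_+\|_\lambda-\|\eta_-\|_\lambda\ge1+(1-\|a\|_\lambda)\|\eta_+\|_\lambda\ge1.$$

Equality forces $\eta_+=0$, and then $\eta=0$. Comparing total masses in (S.2) gives $q=p$, so that $\nu_k=\mu_k$ for all $k$. Thus $X^*$ is distributed as $X$, and

$$E\{T^*-\tau(X^*)\}^2=\int d\mu_2-2\int\tau\,d\mu_1+\int\tau^2d\mu_0=0.\qquad\square$$

**Proof of Theorem 4.1.** Consider a second model that satisfies Assumption A and gives the same distribution of the data. By Section 2, both models can be normalised so that $m$ is increasing and $m(0)=0$. Let $X^*,T^*,\nu_k,\sigma$ be the counterparts of $X,T,\mu_k,\tau$. The $\nu_k$ satisfy (3.2), and hence (S.1). We first show that $(X^*,T^*)$ is distributed as $(X,T)$.

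*Step 1: both models fall under the same case of (A3).* By (S.1), the ratios $R_k=\mathcal L_{\mu_k}/\mathcal L_{\mu_0}$ are the same in the two models. Let $\lambda\to\infty$. In case (i), the Cauchy–Schwarz inequality gives

$$R_1^2(\lambda)/R_2(\lambda)\le1-p/\mathcal L_{\mu_0}(\lambda)\to0.$$

In case (ii), Watson's lemma gives

$$\lambda R_1(\lambda)\to\beta\tau'(0),\qquad \lambda^2R_2(\lambda)\to\beta(\beta+1)\tau'(0)^2,$$

so that $R_1^2/R_2\to\beta/(\beta+1)$. The two models therefore fall under the same case. In case (ii) they also have the same $\beta$, and $\sigma'(0)=\tau'(0)$.

*Step 2: case (i).* Take $\lambda$ large enough for both models and apply Theorem 4.2 in both directions. Equality must hold, which gives the claim.

*Step 3: case (ii).* Let $f$ and $g$ be the densities of $X$ and $X^*$. Fix an integer $N>\beta$ and let $\mathcal Dh$ be the $N$th distributional derivative of $x_+^{N-\beta-1}*h$. With $w(v)=v^{\beta-1}(1-v)^{N-\beta-1}$, we have

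$$(x_+^{N-\beta-1}*f)(x)=x_+^{N-1}\int_0^1w(v)\,r(vx)\,dv.$$

Hence $\mathcal Df$ is a positive multiple of $\delta$ plus a continuous function on $[0,\infty)$. The same is true of $\mathcal Dg$, and of the convolution inverse of $\mathcal Df$, whose Neumann series converges locally uniformly. Thus $\mathcal Dg*(\mathcal Df)^{-1}=c(\delta+\eta)$, with $c>0$ and $\eta$ continuous. Applying $\mathcal D$ to (S.1) and convolving with $(\mathcal Df)^{-1}$, we obtain

$$\sigma^kg=c\{\tau^kf+\eta*(\tau^kf)\},\qquad k=0,1,2.\tag{S.4}$$

Multiply these three equations by $\tau\sigma$, $-(\tau+\sigma)$ and $1$, respectively, and add them. For all $x>0$ this gives

$$\int_0^x(x-u)^{\beta-1}K(x,u)\,\eta(u)\,du=0,$$

where $K(x,u)=\{\tau(x-u)-\tau(x)\}\{\tau(x-u)-\sigma(x)\}\,r(x-u)$. After convolution with $x_+^{N-\beta-1}$, the equation becomes

$$\int_0^x(x-u)^{N-1}\widetilde K(x,u)\,\eta(u)\,du=0,\qquad\widetilde K(x,u)=\int_0^1w(v)K\{u+v(x-u),u\}\,dv.\tag{S.5}$$

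Fix $R<\infty$ and consider $0\le u\le x\le R$. Since $\tau(0)=\sigma(0)=0$ and $\tau'(0)=\sigma'(0)$, the two factors in braces in $K$ are $O(x)$, and so are their first derivatives in $x$. Hence $\partial_xK=O(x^2)$, $\partial_x^2K=O(x)$, and higher derivatives are bounded. The same bounds hold for $\widetilde K$. Therefore, for some constants $c_j$,

$$\partial_x^N\{(x-u)^{N-1}\widetilde K\}=\sum_{j=1}^Nc_j(x-u)^{j-1}\partial_x^j\widetilde K=O(x^2).$$

On the other hand, $\widetilde K(x,x)=\tau(x)\sigma(x)r(0)\int w$ is at least a positive multiple of $x^2$ on $[0,R]$. Differentiating (S.5) $N$ times now gives $|\eta(x)|\le C_R\int_0^x|\eta|$ on $(0,R]$. By Gronwall's inequality $\eta=0$. Then (S.4) yields $c=1$, $g=f$ and $\sigma f=\tau f$, which proves the claim.

*Step 4: conclusion.* The distribution of $(X,T)$ determines $F_T$, and determines $m$ up to an $F_T$-null set. Since $\phi_{\mu_0}$ vanishes on no interval, $\phi_\epsilon=\psi_0/\phi_{\mu_0}$ is determined on a dense set, and hence everywhere.

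If $\epsilon$ is independent of $(T,W_1,W_2)$ and $G$ is bounded and measurable, then

$$E\{G(W_1,W_2)e^{iuX}\}=E\{G(W_1,W_2)e^{iuY}\}/\phi_\epsilon(u)$$

for $u$ near zero. This determines the measure $E\{G(W_1,W_2);X\in dx\}$, and with it the distribution of $(T,W_1,W_2)$. $\square$

### S.2 Proof of Theorem 4.3

With binary recalls, the distribution of $(Y,W_1,\ldots,W_j)$ is determined by the measures $E(T^k;Y\in dy)$ for $0\le k\le j$.

(a) Let $B_1$ and $B_2$ be independent Bernoulli$(1/2)$ variables. In the first model take $T=(B_1+B_2)/2$, $m(t)=2t$ and $\epsilon=0$. In the second take $T=B_1$, $m(t)=t$ and $\epsilon=B_2$. In both, $Y=B_1+B_2$ and $E(T\mid Y)=Y/2$.

(b) This is the familiar non-identifiability of binomial mixtures; see Link (2003). Take $m(t)=t$, $\epsilon=0$ and

$$\mathbb P\{T=l/(J+1)\}=2^{-J-1}\binom{J+1}{l}\{1\pm(-1)^l/2\},\qquad l=0,\ldots,J+1.$$

The two choices of sign give the same moments up to order $J$.

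(c) We adapt the periodic perturbation used by Stieltjes (1894) in the lognormal moment problem. For $x\in\mathbb R$, put

$$\tau(x)=\frac{e^x}{1+e^x},\qquad h(x)=\frac{e^{x/2}}{1+e^x},\qquad f(x)=\frac{e^{x/2}(1+e^x)^{J-1}}{\prod_{l=1}^J(1+e^{x-l})}.$$

Both $h$ and $f$ are positive and integrable. For $0\le k\le J$, partial fractions in the variable $e^x$ give constants $c_{kl}$ such that

$$\tau^k(x)f(x)=e^{x/2}\,\frac{e^{kx}(1+e^x)^{J-k}}{\prod_{l=0}^J(1+e^{x-l})}=\sum_{l=0}^Jc_{kl}\,h(x-l).$$

Let $\varpi(x)=2+\sin(2\pi x)$. By periodicity, $\tau^k\varpi f=\sum_lc_{kl}(\varpi h)(\cdot-l)$. Consequently

$$(\tau^kf)*(\varpi h)=(\tau^k\varpi f)*h,\qquad0\le k\le J.$$

Let $X$ and $\epsilon$ be independent, with densities proportional to $f$ and $\varpi h$ in the first model, and to $\varpi f$ and $h$ in the second. In both, set $T=\tau(X)$ and $Y=X+\epsilon$. Integrating the identity for $k=0$ shows that the products of the normalising constants agree. The measures $E(T^k;Y\in dy)$ then agree for $k\le J$, whereas the distributions of $T$ differ. $\square$

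### S.3 A stability inequality

In Sections S.3 and S.4, $C$ denotes constants that depend only on $s$ and $L$, and on $\alpha$ when (B4) is used. Functions on $[0,\infty)$ are extended by zero to the negative axis, except $\tau$, which is extended from $[0,1]$ to $\mathbb R$ with slope 1.

For $g\in\mathcal G$, define

$$\Delta_k=\mu_0*\nu_k-\mu_k*\nu_0,\qquad D=\|\Delta_1\|_{L_1}+\|\Delta_2\|_{L_1}\le4.$$

**Proposition S.1.** *Assume (B1) and (B2), and let $g\in\mathcal G$ satisfy $\mathcal V(\nu_0)\le\mathcal V(\mu_0)$. Then the quantities of Section 3.3, computed from $g$, satisfy*

$$\ell_F(\widehat F_T)+\ell_m(\widehat m)+|\widehat p-p|^3\le CD.$$

**Proof.** *Step 1: the quotient of $\nu_0$ by $\mu_0$ has a small second moment.* Let $a=f/p$ and $b=g_0/q$, which take values in $[0,L^2]$. Recall that $\lambda=10L^6$ and put $\theta=L^2/\lambda=1/(10L^4)$. Then $\|a\|_\lambda\le\theta$, $\|b-a\|_\lambda\le\theta$ and $\|a\|_{\lambda/2}\le1/5$. Define

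$$\eta=(b-a)*(\delta+a)^{-1},\qquad\rho=(q/p)(\delta+\eta),\qquad e_k=g_k-\rho*f_k\quad(k=1,2).$$

Then $\nu_0=\rho*\mu_0$, $\|\eta\|_\lambda\le\theta/(1-\theta)\le1/9$, $\|\eta\|_{\lambda/2}\le C$, and $|\eta|\le C$ on $[0,1]$. Since $\mu_0*e_k=\Delta_k$, we also have $\|e_k\|_{\lambda/2}\le CD$.

Let $S_\pm=\int x^2e^{-\lambda x}\eta_\pm(x)\,dx$, which are finite. The constraint $g_1^2\le g_0g_2$ implies $g_2-2\tau g_1+\tau^2g_0\ge0$. For almost every $x>0$, this reads

$$q\tau^2(x)\eta(x)+q\int_0^x\{\tau(x)-\tau(x-u)\}^2a(x-u)\eta(u)\,du+e_2(x)-2\tau(x)e_1(x)\ge0.$$

Using the bounds on the difference quotients of $\tau$, we deduce that

$$x^2\eta_-(x)\le L^4\int_0^xu^2\eta_+(u)\,a(x-u)\,du+C|e_2(x)|+Cx|e_1(x)|.$$

Integration against $e^{-\lambda x}$ gives

$$S_-\le S_+/10+CD.\tag{S.6}$$

The variance criterion provides a bound in the other direction. We have $\mathcal V(\nu)=(\log\mathcal L_\nu)''(\lambda)$, and $\mathcal L_{\nu_0}=\mathcal L_\rho\mathcal L_{\mu_0}$ on $(\lambda/2,\infty)$. Hence $(\log\mathcal L_\rho)''(\lambda)\le0$, that is,

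$$\{1+\mathcal L_\eta(\lambda)\}(S_+-S_-)\le\Big\{\int xe^{-\lambda x}\eta(x)\,dx\Big\}^2\le\|\eta\|_\lambda(S_++S_-),$$

where the last step is the Cauchy–Schwarz inequality. Thus $S_+-S_-\le(S_++S_-)/8$, or equivalently $7S_+\le9S_-$. Together with (S.6), this gives

$$S_++S_-\le CD.\tag{S.7}$$

*Step 2: the quotient acts as a shift.* Let $\bar\rho$ be the restriction of $\rho$ to $[0,1]$, and let $c=\int d\bar\rho$ and $\gamma=\int u\,d\bar\rho(u)$. We have $\int d|\bar\rho|\le C$, and $\int u^2d|\bar\rho|(u)\le CD$ by (S.7). Hence $\gamma^2\le CD$.

Since $f(1)=0$ and $|f'|\le L$, we have $\mu_k((1-u,\infty))\le Lu^2/2$ for $0\le u\le1$. Therefore $|\bar\rho*\mu_k|((1,\infty))\le CD$, while $\bar\rho*\mu_k=\rho*\mu_k$ on $[0,1]$. Taking first $k=0$ and then $k=1,2$, we get

$$|c-1|\le CD,\qquad\|g_k-\bar\rho*f_k\|_{L_1}\le CD.$$

For $k=1,2$, the function $f_k$ is Lipschitz on $\mathbb R$ because $\tau(0)=0$, and $f_k'$ has total variation at most $2L$. Thus $\|f_k(\cdot-u)-f_k+uf_k'\|_{L_1}\le Lu^2$ for all real $u$. Integrate this bound against $|\bar\rho|$, and also apply it with $u=\gamma$. Writing $f_k^\gamma=f_k(\cdot-\gamma)$, we obtain

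$$\|g_k-f_k^\gamma\|_{L_1}\le CD,\qquad k=1,2.\tag{S.8}$$

*Step 3: the distribution function.* Let $\chi(t)=\int_0^tv\operatorname{sign}\{\widehat F_T(v)-F_T(v)\}\,dv$ and $\Omega(t)=\chi(t)/t$, with $\Omega(0)=0$. On $[0,1]$, $|\Omega|\le1/2$ and $\Omega$ is Lipschitz with constant $3/2$. For $0\le y_2\le y_1$, put $\Phi(y_1,y_2)=y_1\Omega(y_2/y_1)$, with $0/0=0$.

For two such pairs $y$ and $z$, we have $z_1|y_2/y_1-z_2/z_1|\le|y_1-z_1|+|y_2-z_2|$. It follows that

$$|\Phi(y_1,y_2)-\Phi(z_1,z_2)|\le2|y_1-z_1|+2|y_2-z_2|.$$

By integration by parts, translation invariance and (S.8),

$$\ell_F(\widehat F_T)=\int\chi\,d(F_T-\widehat F_T)=\int\{\Phi(f_1^\gamma,f_2^\gamma)-\Phi(g_1,g_2)\}\le CD.$$

*Step 4: the curve.* If $L|\gamma|>1$, then $D\ge1/C$. The desired bound is then immediate, since $|\widehat m|\le2L$ on $[0,1]$.

Otherwise $\sigma_0=\tau(\cdot-\gamma)$ is a candidate in the definition of $\widehat\sigma$. All candidates are bounded by $C$ on $[-1,2]$, which contains the supports of $g_k$ and $f_k^\gamma$. Since $f_2^\gamma=\sigma_0f_1^\gamma$, two applications of (S.8) give

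$$\int|\sigma_0-\widehat\sigma|f_1^\gamma\le\int|g_2-\widehat\sigma g_1|+CD\le\int|g_2-\sigma_0g_1|+CD\le CD.$$

Moreover $|\widehat m\{\tau(x)\}-x-\gamma|\le L|\tau(x)-\widehat\sigma(x+\gamma)|$. Integration against $f_1$ yields $\ell_m(\widehat m)\le CD$.

*Step 5: the proportion of never-consumers.* By (S.7) and the boundedness of $\eta$, $\int_0^1|\eta|\le Ch+CD/h^2$ for every $h>0$. Hence $\int_0^1|\eta|\le CD^{1/3}$. Since $c=(q/p)(1+\int_0^1\eta)$, $|c-1|\le CD$ and $\widehat p=q$, we conclude that $|\widehat p-p|\le CD^{1/3}$. $\square$

### S.4 Proof of Theorem 4.4

**Lemma S.2.** *With probability at least $1-C/\log n$, we have $d_n\le Cn^{-1/2}$ and $|\widehat\psi_k-\psi_k|_n\le d_n$ for $k=0,1,2$.*

**Proof.** By (B3), $E(V_k^4\mid T,Y)\le C$. Chebyshev's inequality then gives $nd_n^2\le C$ with probability at least $1-C/n$. Since $|\psi_k|\le1$, separating the diagonal terms gives

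$$\frac1{2N}\int_{-N}^N|\widehat\psi_k-\psi_k|^2\le\frac1{n^2}\sum_{j}(1+V_{jk})^2+U_N,\qquad U_N=\frac1{n^2}\sum_{j\ne l}\bar H_{jl}.$$

Here $\bar H_{jl}$ is the degenerate part, in the Hoeffding decomposition, of

$$H_{jl}=V_{jk}V_{lk}\,\frac{\sin\{N(Y_j-Y_l)\}}{N(Y_j-Y_l)}.$$

As $Y_j-Y_l$ has a density bounded by $L$, we have $E(\bar H_{jl}^2)\le E(H_{jl}^2)\le C/N$. Hence $\mathbb P(|U_N|>1/n)\le n^2E(U_N^2)\le C/N$. Summing over $k$ and $N\in\mathcal N_n$ proves the lemma. $\square$

**Lemma S.3.** *For $g\in\mathcal G$, $\Delta\in\{\Delta_1,\Delta_2\}$ and $N\ge1$,*

$$\|\Delta\|_{L_1}\le C\Big(\int_{-N}^N|\phi_\Delta|^2\Big)^{1/2}+CN^{-s}.$$

**Proof.** We have $\Delta_k=pg_k+f*g_k-qf_k-f_k*g_0$. For $v,w\in\mathcal S$ and $j\le s$, on $(0,\infty)$,

$$(v*w)^{(j)}=\sum_{l<j}v^{(l)}(0)\,w^{(j-1-l)}+v^{(j)}*w.$$

Thus $\Delta$ vanishes outside $[0,2]$, and its weak derivatives on $(0,\infty)$ up to order $s$ are bounded by $C$.

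Integrating by parts $s$ times gives $\phi_\Delta(u)=P(1/u)+R(u)$. Here $P$ is a polynomial of degree at most $s$ with $P(0)=0$, and $|R(u)|=|u|^{-s}|\phi_{\Delta^{(s)}}(u)|$. By Plancherel's identity, $\int_{|u|>N/2}|R|^2\le CN^{-2s}$. By scaling and the equivalence of norms in finite dimensions,

$$\int_{|u|>N}|P(1/u)|^2du\le C\int_{N/2<|u|<N}|P(1/u)|^2du.$$

Therefore $\int_{\mathbb R}|\phi_\Delta|^2\le C\int_{-N}^N|\phi_\Delta|^2+CN^{-2s}$. Plancherel's identity and the Cauchy–Schwarz inequality on $[0,2]$ complete the proof. $\square$

We now work on the event of Lemma S.2. For every $g\in\mathcal G$ we have $|\phi_{\nu_k}|\le1$, and $\psi_0\phi_{\nu_k}-\psi_k\phi_{\nu_0}=\phi_\epsilon\phi_{\Delta_k}$. Hence

$$\big|\widehat\psi_0\phi_{\nu_k}-\widehat\psi_k\phi_{\nu_0}-\phi_\epsilon\phi_{\Delta_k}\big|_n\le2d_n.$$

In particular $(f_0,f_1,f_2)\in\widehat{\mathcal G}$, so Proposition S.1 applies to $\widehat g$. For either of the functions $\Delta=\Delta_k$ attached to $\widehat g$,

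$$|\phi_\epsilon\phi_\Delta|_n\le4d_n\le Cn^{-1/2}.\tag{S.9}$$

It remains to show that $\|\Delta\|_{L_1}\le Cr_n$.

Suppose first that (B4) holds. Choose $N\in\mathcal N_n$ within a factor 2 of $n^{1/(2s+2\alpha+1)}$. Then (S.9) gives $\int_{-N}^N|\phi_\Delta|^2\le CN^{2\alpha+1}/n$, and Lemma S.3 gives the result.

In general, take

$$K=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor,\qquad N=\frac K{2e^2},$$

and let $P$ be the Taylor polynomial of $\phi_\Delta$ at zero of degree $K-1$. Since $\|\Delta\|_{L_1}\le2$ and $\Delta$ is supported in $[0,2]$,

$$|\phi_\Delta(u)-P(u)|\le\frac{2(2|u|)^K}{K!}\le2\Big(\frac{|u|}{eN}\Big)^K.$$

Apply (S.9) on $[-\log n,\log n]$ and use (B3). This gives

$$\|P\|_{L_2(-1/L,1/L)}\le C(\log n/n)^{1/2}+C(eLN)^{-K}.$$

Expand $P$ in Legendre polynomials, of which the $j$th is bounded in modulus by $\{2\max(1,|x|)\}^j$ at real $x$. We find that

$$\sup_{|u|\le N}|P(u)|\le CK(2LN)^K\|P\|_{L_2(-1/L,1/L)}.$$

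For large $n$, $(2LN)^K\le(\log n)^K\le n^{1/4}$. Consequently

$$\sup_{|u|\le N}|\phi_\Delta(u)|\le CK\{n^{-1/4}(\log n)^{1/2}+(2/e)^K\}.$$

This is $o(K^{-s-1/2})$, so Lemma S.3 yields $\|\Delta\|_{L_1}\le CK^{-s}\le Cr_n$. $\square$

### S.5 Proof of Theorem 4.5

Here $c$ and $C$ denote positive constants that do not depend on $n$. We use binary recalls, $p=1/2$, and a fixed smooth $f\ge0$ with integral $1/2$, supported in $[1/8,7/8]$ and equal to a constant $c_f>0$ on $[1/4,3/4]$.

Let $\zeta\not\equiv0$ be smooth and supported in $(0,1)$, with $\int\zeta=0$. In case (a), we require all its moments up to order $\lceil\alpha\rceil$ to vanish. Divide $[1/4,3/4]$ into $M$ intervals $I_j=[x_j,x_j+h]$, where $h=1/(2M)$. For $\omega\in[-1,1]^M$, put

$$\zeta_\omega(x)=\kappa h^s\sum_{j=1}^M\omega_j\,\zeta\Big(\frac{x-x_j}h\Big),\qquad\tau_\omega(x)=x+\zeta_\omega(x),$$

with $\kappa>0$ small enough that $1/2\le\tau_\omega'\le3/2$. Let $m_\omega$ be the inverse of $\tau_\omega$. For large $L$, all these models satisfy (B1) to (B3), and also (B4) in case (a).

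*Separation.* Define the seminorms $[v]_j=\inf_\gamma\int_{I_j}|v-\gamma|$. On $[1/4,3/4]$, $F_T$ equals $c_fm_\omega$ plus a constant and has derivative at least $2c_f/3$. Hence

$$\ell_m(\widetilde m)\ge c\sum_j[\widetilde m-m_\omega]_j,\qquad\ell_F(\widetilde F)\ge c\sum_j[\widetilde F/c_f-m_\omega]_j.\tag{S.10}$$

Each $\tau_\omega$ maps $I_j$ onto itself, and the restriction of $m_\omega$ to $I_j$ depends only on $\omega_j$. Computing the areas between graphs in two ways gives

$$\int_{I_j}|m_\omega-m_{\omega'}|=\int_{I_j}|\tau_\omega-\tau_{\omega'}|,\qquad \int_{I_j}(m_\omega-m_{\omega'})=0.$$

A function $v$ with zero integral on $I_j$ has $[v]_j\ge\frac12\int_{I_j}|v|$. Therefore

$$[m_\omega-m_{\omega'}]_j\ge ch^{s+1}|\omega_j-\omega_j'|.\tag{S.11}$$

*Likelihoods.* For $w\in\{0,1\}^2$, let $Q_w(t)=t^{w_1+w_2}(1-t)^{2-w_1-w_2}$. One observation has density

$$\pi_\omega(y,w)=\int Q_w\{\tau_\omega(x)\}f_\epsilon(y-x)\,\mu_0(dx),$$

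where $f_\epsilon$ is the density of $\epsilon$. Since $Q_w$ is quadratic,

$$Q_w(x+z)-Q_w(x-z)=2zQ_w'(x).\tag{S.12}$$

*Case (a).* The noise is distributed as $(2G)^{1/2}Z$, where $G$ is gamma with shape $\alpha/2$ and $Z$ is an independent standard normal variable. Restricting $G$ to $[1+|y|/2,\,2+|y|/2]$ shows that $f_\epsilon(y)\ge ce^{-3|y|/2}$. Hence $\pi_\omega(y,w)\ge ce^{-3|y|/2}$.

Let $\omega,\omega'\in\{-1,1\}^M$ differ only in coordinate $j$. By (S.12),

$$\pi_\omega(\cdot,w)-\pi_{\omega'}(\cdot,w)=\pm2c_f\kappa h^s\,v_w*f_\epsilon,\qquad v_w(x)=\zeta\Big(\frac{x-x_j}h\Big)Q_w'(x).$$

As $Q_w'$ is linear, the moments of $v_w$ of order less than $\lceil\alpha\rceil$ vanish. For $z=u\pm3i/4$ with $u$ real, Taylor expansion and integration by parts therefore give

$$|\phi_{v_w}(z)|\le Ch\min(|hz|^\alpha,|hz|^{-1}).$$

Also $|\phi_\epsilon(z)|=|1+z^2|^{-\alpha/2}\le C|z|^{-\alpha}$. By Plancherel's identity with exponential weights,

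$$\chi^2(\pi_{\omega'},\pi_\omega)\le Ch^{2s}\sum_{w,\pm}\int|v_w*f_\epsilon|^2(y)\,e^{\pm3y/2}dy\le Ch^{2s+2\alpha+2}\int\min(1,|hu|^{-2})\,du\le Ch^{2s+2\alpha+1}.$$

Take $M=\lceil C_1n^{1/(2s+2\alpha+1)}\rceil$ with $C_1$ large. By Pinsker's inequality, the distributions of the sample under neighbouring vertices are within total variation distance $1/2$.

Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\omega\in\{-1,1\}^M$ has, at some vertex, at least $M/4$ wrong coordinates on average. At that vertex it has at least $M/8$ wrong coordinates with probability at least $1/8$.

Apply this to the estimator whose $j$th coordinate minimises the $j$th term in (S.10). By (S.11), each wrong coordinate contributes at least $ch^{s+1}$ to the loss. Thus, with probability at least $1/8$, the loss is at least $ch^s\ge cr_n$.

*Case (b).* Take $K=\lceil3\log n/\log\log n\rceil$ and $M=2K+2$. Let $\omega$ be an extreme point of the polytope

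$$\Big\{\omega\in[-1,1]^M:\ \int x^l\zeta_\omega(x)\,dx=0,\ l=0,\ldots,K\Big\}.$$

At least $K+1$ of its coordinates equal $\pm1$. By (S.11), $\sum_j[m_\omega-m_{-\omega}]_j\ge ch^s\ge cr_n$.

By (S.12), $\pi_\omega(\cdot,w)-\pi_{-\omega}(\cdot,w)=2c_f(\zeta_\omega Q_w')*f_\epsilon$, and $\zeta_\omega Q_w'$ is orthogonal to polynomials of degree less than $K$. Expand $f_\epsilon(y-x)$ in $x$, with the remainder in integral form. The $K$th Hermite polynomial has second moment $K!$ under the standard normal distribution, so $\|f_\epsilon^{(K)}\|_{L_1}\le(K!)^{1/2}$. Hence

$$\sum_w\|\pi_\omega(\cdot,w)-\pi_{-\omega}(\cdot,w)\|_{L_1}\le\frac{C\|f_\epsilon^{(K)}\|_{L_1}}{K!}\le\frac C{(K!)^{1/2}}=o(1/n).$$

The total variation distance between the two distributions of the sample therefore tends to zero. By (S.10) and the triangle inequality, under one of the two models any estimator has loss at least $cr_n$ with probability at least $1/2-o(1)$. $\square$
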